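# Nearly Optimal Energy Usage via Adaptive Pricing with Discontinuous Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many flexible loads are either on or off, so their response to a price is discontinuous. The adaptive pricing rule of Li, Motoki and Zhang reaches the social optimum when every user has a unique response to every price, which excludes such loads. In this paper, we analyze the same rule for price-taking users with arbitrary compact choice sets and lower semicontinuous costs. Ties may be broken arbitrarily, and the step sizes need only vanish and have infinite sum. Suppose that the total demand over $T$ periods has range $D$ and jumps of size at most $\delta$. We show that the welfare loss of every sufficiently late iterate is $O(\delta\log^T(2+D/\delta))$ for a piecewise linear convex system cost, and $O(\delta^2)$ for a smooth cost with two-sided curvature bounds. The constants depend on $T$ and the system cost, but not on how steep the demand is. For peak pricing with worst-case tie-breaking, the power of the logarithm must grow linearly with $T$.

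## I. Introduction

We consider an operator who steers the electricity consumption of many users by announcing a price for each of $T$ periods. The users minimize their private costs plus their bills. The operator sees only the total load, and wants to minimize the private costs plus a convex system cost. Li, Motoki and Zhang [1], building on [2], proposed to move the price repeatedly toward the marginal system cost of the observed load. Their main theorem [1, Thm. 3] shows that the price dynamics are asymptotically stable at the socially optimal price in two cases: a quadratic system cost, or smooth and strictly convex user and system costs.

A basic difficulty is that their model requires each user to have a unique response to every price. Unique responses are continuous, so the model excludes any user who chooses among finitely many different schedules. Water heaters and other on/off appliances are of this kind. It is suggested in [1] that uniqueness is not essential, and that a tie-breaking rule could restore convergence.

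Later work keeps the demand continuous. The results in [3] assume a unique and Lipschitz response. The work in [4] allows the piecewise linear costs of DC optimal power flow, but needs smooth and strictly convex users. The rule is also a generalized Frank–Wolfe method on the dual problem [5], and such methods converge when the gradient, which here is the demand, is uniformly continuous [6]. They can fail at kinks [7], and nonsmooth variants such as [8] change the update. For nonconvex users, the Shapley–Folkman methods in [9]–[11] find nearly optimal schedules, but they use other iterations and an additional selection or sampling step. To our knowledge, no earlier result bounds the cost of the individual schedules that the rule of [1] produces under discontinuous demand and a general cost of the kinds studied here.

In this paper, we remove the uniqueness assumption and leave the rule unchanged. Let $\delta$ bound the jumps of the total demand, and let $D$ be its range. Our main result, Theorem 3, bounds the limit superior of the welfare loss by $O(\delta\log^T(2+D/\delta))$ for piecewise linear convex costs, including exact peak pricing. For smooth costs with two-sided curvature bounds, the bound is $O(\delta^2)$. The second order is optimal, and the first needs a power of the logarithm proportional to $T$ (Section IV).

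We also show that almost any fixed individual price offsets, however small, make $\delta$ independent of the number of users when their sizes are bounded. Finally, we determine the twice continuously differentiable convex costs for which the price always converges to the optimal dual price. They are exactly the quadratic and the essentially one-dimensional costs. For the others, no tie-breaking rule repairs the failure.

The main proof works directly in discrete time. In place of a Lyapunov function, it shows that a large loss must be preceded by many well-separated loads, and then counts them. Section II describes the model, Section III gives the theoretical results, and Section IV gives the lower bounds. Section V concludes.

## II. Problem Formulation and Pricing Updates

### A. Global Optimization Problem

There are $N$ users. User $i$ chooses a schedule $x_i$ in a nonempty compact set $\mathcal X_i\subset\mathbb R^T$, and has a lower semicontinuous cost $f_i:\mathcal X_i\to\mathbb R$. Neither needs to be convex. For a profile $x=(x_1,\dots,x_N)$, write $f(x)=\sum_i f_i(x_i)$ and $z=\sum_i x_i$. The system cost $g:\mathbb R^T\to\mathbb R$ is convex, and the social problem is
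$$C^*=\min_x C(x),\qquad C(x)=f(x)+g(z).\tag{1}$$

Let $\mathcal Z$ be the convex hull of the feasible total loads, and let $D$ be its diameter. Let $G>0$ bound the distance between any two subgradients of $g$ at points of $\mathcal Z$. All norms are Euclidean.

### B. User's Optimization Problem

Given a price $p$, user $i$ picks any solution of
$$\min_{x_i\in\mathcal X_i}\ f_i(x_i)+p^\top x_i.\tag{2}$$
Let $\phi(p)$ be the sum of these minima, and let $X(p)$ be the set of total loads that can result.

The function $\phi$ is Lipschitz. Together with lower semicontinuity, this shows that a limit of best responses is a best response to the limiting price. Adding two optimality inequalities gives $(p-p')^\top(z-z')\le0$ for $z\in\operatorname{conv}X(p)$ and $z'\in\operatorname{conv}X(p')$. Thus the demand is automatically decreasing.

Throughout, $\delta$ is any number such that
$$\operatorname{diam}X(p)\le\delta\quad\text{for all }p.$$
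The uniqueness assumption of [1] is the case $\delta=0$. A small $\delta$ does not limit the slope of the demand, which may cross all of $\mathcal Z$ within an arbitrarily small range of prices.

### C. Price Update

Let $x^k$ be a profile of best responses to $p_k$, with total load $z_k$. The operator sets
$$p_{k+1}=(1-\beta_k)p_k+\beta_k e_k,\qquad e_k\in\partial g(z_k),\tag{3}$$
where $\beta_k\in(0,1]$, $\beta_k\to0$ and $\sum_k\beta_k=\infty$. A *run* is any such sequence, with any initial price and any choices of responses and subgradients.

The prices are bounded and $p_{k+1}-p_k\to0$. Hence any limit point of $(z_k,z_{k+1})$ consists of two loads in a common set $X(p)$, and
$$\limsup_k\|z_{k+1}-z_k\|\le\delta.\tag{4}$$

When $g$ is differentiable, Kakutani's theorem applied to $z\mapsto\operatorname{conv}X(\nabla g(z))$ gives a pair
$$p^*=\nabla g(z^*),\qquad z^*\in\operatorname{conv}X(p^*).\tag{5}$$
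Here $p^*$ is the optimal dual price of (1). It is unique. Indeed, for a second pair $(p',z')$, monotonicity of the demand and of $\nabla g$ gives $(p^*-p')^\top(z^*-z')=0$. Then $z'$ minimizes $g(z)-p^{*\top}z$, so $p'=p^*$.

## III. Theoretical Results

We first treat a general convex system cost. This recovers the case $\delta=0$ and provides the lemma behind the main theorem.

### A. General Convex Costs

**Proposition 1.** *If $\beta_k=1/k$, every run satisfies $\limsup_n\frac1n\sum_{k\le n}C(x^k)\le C^*+G\delta$. If $\delta=0$, then in every run $x^k$ converges to the solution of (1), and $p_k\to p^*$ when $g$ is differentiable.*

The second statement is essentially known from Frank–Wolfe theory [5], [6]. The proof is the standard "be the leader" comparison [12], and we give it because its inequalities are needed later.

*Proof.* Write $c_k=C(x^k)$ and
$$B_k(z)=g(z)-g(z_k)-e_k^\top(z-z_k)\ge0.$$
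Convexity gives $B_k(z_{k+1})\le(e_{k+1}-e_k)^\top(z_{k+1}-z_k)$. By (4), $\limsup_kB_k(z_{k+1})\le G\delta$.

Fix any $R>\limsup_kB_k(z_{k+1})$. Fix $k_0$ such that $\beta_k<1$ and $B_k(z_{k+1})\le R$ for $k\ge k_0$. Set $W_{k_0}=1$, $W_{k+1}=W_k/(1-\beta_k)$ and $\omega_k=W_{k+1}-W_k$. Then $W_k\to\infty$ and $W_{k+1}p_{k+1}=W_kp_k+\omega_ke_k$. The function
$$F_k(x)=f(x)+p_{k_0}^\top z+\sum_{j=k_0}^{k-1}\omega_j\,[C(x)-B_j(z)]$$
differs from $W_k[f(x)+p_k^\top z]$ by a constant, so $x^k$ minimizes it. Let $V_k=F_k(x^k)$. For $k_0\le s<t$, define
$$\sigma_{s,t}=\frac{V_t-V_s}{W_t-W_s},\qquad B_{s,t}=\frac{\sum_{j=s}^{t-1}\omega_jB_j}{W_t-W_s}.$$
Since $(F_t-F_s)(x^t)\le V_t-V_s\le(F_t-F_s)(x^s)$, we have
$$c_t-B_{s,t}(z_t)\ \le\ \sigma_{s,t}\ \le\ c_s-B_{s,t}(z_s).\tag{6}$$
In particular, $\sigma_{k,k+1}\ge c_{k+1}-R$.

Let $\hat x$ solve (1), and put $r_t=f(\hat x)+p_t^\top\hat z-\phi(p_t)\ge0$. Then $V_t=F_t(\hat x)-W_tr_t$. Therefore
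$$\frac{\sum_{j=k_0}^{t-1}\omega_jc_{j+1}}{W_t-1}-R\ \le\ \sigma_{k_0,t}\ \le\ C^*-r_t+o(1).\tag{7}$$
For $\beta_k=1/k$ the weights $\omega_j$ are equal, which proves the first claim.

If $\delta=0$, then $R$ can be arbitrarily small, so $r_t\to0$. Thus $\hat x$ is the unique response to every limit point of the prices, and $x^k\to\hat x$. For differentiable $g$, it follows that $e_k$ and $p_k$ converge to $\nabla g(\hat z)$, which then satisfies (5). ∎

An average bound still permits rare iterations with a very high cost. The next lemma describes what must happen before such an iteration. We keep the notation of the proof above.

**Lemma 2.** *Let $n$ be sufficiently large. For each level $h\in[C^*+R,\ c_n-R)$ there is an index $s=s(h)\in(k_0,n)$, nondecreasing in $h$, with $h\le c_s\le h+R$. Moreover, for all $s<t\le n$,*
$$B_{s,t}(z_s)\le R,\qquad c_t-c_s\le B_{s,t}(z_t)-B_{s,t}(z_s).\tag{8}$$

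*Proof.* Let $s(h)$ minimize $V_k-hW_k$ over $k_0\le k\le n$. It is nondecreasing in $h$ because $W_k$ is increasing.

By (7), $\sigma_{k_0,n}<C^*+R\le h$ for large $n$, so $s\ne k_0$. Also $\sigma_{n-1,n}\ge c_n-R>h$, so $s\ne n$. Minimality and (6) now give
$$c_s-R\le\sigma_{s-1,s}\le h\le\sigma_{s,t}\le c_s-B_{s,t}(z_s).$$
This proves the bounds on $c_s$ and on $B_{s,t}(z_s)$. The last inequality in (8) is contained in (6). ∎

### B. Welfare of Every Late Iterate

We now state two conditions under which every late iterate is nearly optimal.

**Theorem 3.** *For a run of (3), let $\mathcal L=\limsup_k C(x^k)-C^*$.*

1. *Suppose that $g$ is the maximum of $m$ affine functions and $\delta>0$. With $\Lambda=1+\log_2(1+D/\delta)$,*
$$\mathcal L\le 5m\,G\delta\,\min\{\Lambda^{m-1},\,(m\Lambda)^T\}.$$
2. *Suppose that $g$ is twice continuously differentiable and $\mu\Pi\preceq\nabla^2g\preceq L\Pi$ on $\mathcal Z$, where $\Pi$ is an orthogonal projection and $0<\mu\le L$. With $\kappa=L/\mu$,*
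$$\mathcal L\le K L\delta^2,\qquad K=(2^{11}\kappa^3)^{1+(1+16\kappa)^T}.$$

Before the proof, we explain what these conditions cover. The first includes the peak charge $g(z)=\max_tz_t$, with $m=T$ and $G=\sqrt2$, which had to be smoothed in [1]. The second includes convex quadratics and the LogSumExp cost of [1]. For LogSumExp, $\Pi$ projects onto the vectors whose entries sum to zero.

Both bounds tend to zero with $\delta$, uniformly over all populations whose loads lie in a given convex compact set on which the hypotheses hold. An estimate of the price error would not give this uniformity, because the demand may be arbitrarily steep.

*Proof.* Consider the first condition, and take $R>G\delta$. Discard the affine pieces that are nowhere active on $\mathcal Z$. Let $w_j(z)$ be $g(z)$ minus the $j$th remaining piece, so that $0\le w_j\le GD$ on $\mathcal Z$. Each $e_k$ is a convex combination of slopes active at $z_k$. Hence each $B_k$, and each $B_{s,t}$, is a convex combination of the functions $w_j$.

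Give a load $z\in\mathcal Z$ the label
$$\big(\lfloor\log_2(1+w_j(z)/R)\rfloor\big)_j.$$
Each entry takes at most $\Lambda$ values, and some entry is zero. So there are at most $m\Lambda^{m-1}$ labels.

There is also a second count. Where a fixed piece is active, all $w_j$ are affine, and the label is determined by membership in $H\le m\Lambda-1$ half-spaces. These cut $\mathbb R^T$ into at most $\sum_{i\le T}\binom Hi\le(H+1)^T$ parts. The number of labels is therefore at most
$$M=m\min\{\Lambda^{m-1},(m\Lambda)^T\}.$$

Apply Lemma 2 to two levels $h<h'$, and suppose that the loads at $s=s(h)$ and $t=s(h')$ have the same label. If $s=t$, then $h'\le h+R$. If $s<t$, then $w_j(z_t)\le2w_j(z_s)+R$ for all $j$, and so $B_{s,t}(z_t)\le2B_{s,t}(z_s)+R$. By (8),
$$h'\le c_t\le c_s+B_{s,t}(z_s)+R\le h+3R.$$

Thus the levels belonging to one label lie in an interval of length $3R$. At most $M$ such intervals cover $[C^*+R,c_n-R)$. This gives $c_n-C^*\le(3M+2)R\le5MR$ for all large $n$. Letting $R\downarrow G\delta$ proves the first bound.

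Under the second condition we count directions in place of labels. The details are in Appendix A. ∎

### C. Small Price Offsets

Identical users switch at the same price, so $\delta$ can be proportional to $N$. The operator can prevent this without learning anything about the users. It draws small offsets $\theta_i\in\mathbb R^T$ once, quotes $p_k+\theta_i$ to user $i$, and updates $p_k$ by (3). Let $d>0$ bound the diameter of every $\mathcal X_i$.

**Corollary 4.** *For Lebesgue-almost every $\theta=(\theta_1,\dots,\theta_N)$, the bounds of Theorem 3 hold under their respective conditions with $\delta=Td$, after adding $d\sum_i\|\theta_i\|$. In particular, for $g(z)=\max_tz_t$,*
$$\mathcal L\le5\sqrt2\,T^2d\,\big(1+\log_2(1+N)\big)^{T-1}+d\sum_i\|\theta_i\|.$$

The last term can be made as small as desired. This makes the demand very steep, so the uniformity in Theorem 3 is essential.

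As a smooth example, let $g(z)=N\bar g(z/N)$, where $\bar g$ satisfies the second condition on a fixed convex set containing every $\mathcal X_i$. With small enough offsets, the total loss is $O(1/N)$ for fixed $T$ and $d$. This is the order in $N$ of the relaxation-gap bounds in [9], [10], although those bounds depend much more mildly on $T$.

The idea that heterogeneity smooths aggregate demand is classical [13]. The covering of ties used below is a special case of Zajíček's theorem [14].

*Proof.* Suppose that at price $p$ a user has two best responses that differ in period $t$. Choose rationals $a<b$ strictly between their $t$th coordinates. Let $\phi^-$ and $\phi^+$ be the minima in (2) under the extra constraints $x_{i,t}\le a$ and $x_{i,t}\ge b$, respectively.

The function $\phi^+-\phi^-$ vanishes at $p$, is Lipschitz, and increases in the $t$th price at rate at least $b-a$. Its zero set is therefore a Lipschitz graph over $\mathbb R^{T-1}$. Countably many such graphs cover all prices at which the user is tied.

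If $T+1$ given users are tied at a common $p$, each $p+\theta_i$ lies on one of these graphs. Their offsets then lie in a countable union of Lipschitz images of a space of dimension
$$T+(T+1)(T-1)<T(T+1).$$
This is a null set. So for almost every $\theta$, at most $T$ users are tied at any price, and we may take $\delta=Td$.

Apply Theorem 3 to the costs $f_i(x_i)+\theta_i^\top x_i$. The offsets change the cost difference between any two profiles by at most $d\sum_i\|\theta_i\|$. ∎

### D. Exact Convergence of the Price

Two special cases in [1] are a single period and a quadratic cost. Without uniqueness, these are essentially the only smooth cases in which the rule always finds $p^*$.

**Theorem 5.** *Let $g$ be convex and twice continuously differentiable on $\mathbb R^T$. If $g$ is a quadratic polynomial or has the form $\gamma(a^\top z)+b^\top z$, then $p_k\to p^*$ for every population and every run. For any other such $g$, there is a single user with two schedules for whom no run satisfies $p_k\to p^*$.*

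The positive part uses the quadratic Lyapunov function of [1]. The obstruction in the negative part is the one in Nesterov's example [7]: the iterates are drawn to a segment that misses the optimum.

*Proof.* For both kinds of cost, $e_k-p^*=\lambda_kH(z_k-z^*)$ with a fixed $H\succeq0$ and bounded $\lambda_k\ge0$. For the second kind, take $H=aa^\top$ and use the mean value theorem.

Let $u_k=p_k-p^*$, and let $H^+$ be the pseudoinverse of $H$. By (3), the component of $u_k$ in $\ker H$ tends to zero. Since the demand is decreasing, $u_k^\top H^+(e_k-p^*)\le o(1)$. Thus $U_k=u_k^\top H^+u_k$ satisfies $U_{k+1}\le(1-\beta_k)U_k+o(\beta_k)$, and $u_k\to0$.

For the converse, suppose first that some $z$ in a segment $[y,y']$ has $\nabla g(z)\notin[\nabla g(y),\nabla g(y')]$. Give one user the schedules $y,y'$ and the cost $f(x)=-\nabla g(z)^\top x$. Then $p^*=\nabla g(z)$ by (5), whereas every run approaches $[\nabla g(y),\nabla g(y')]$.

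It remains to show that $g$ has one of the two stated forms if
$$\nabla g([y,y'])\subset[\nabla g(y),\nabla g(y')]\quad\text{for all }y,y'.\tag{9}$$
We may assume that $g$ is not affine. Property (9) is preserved by affine changes of variables and by adding affine functions. So we may also assume that $\nabla g(0)=0$ and that $\nabla^2g(0)=\Pi$ is a nonzero orthogonal projection.

By (9), $\nabla g(sv)/s$ lies on the ray $\mathbb R_+\nabla g(v)$ for $0<s\le1$. Letting $s\to0$ shows that $\nabla g(v)=\lambda(v)\Pi v$ for a scalar $\lambda(v)$ whenever $\Pi v\ne0$. By continuity, $g$ depends only on $\Pi v$. If $\Pi$ has rank one, we are done.

Otherwise, the spheres in the range of $\Pi$ are connected, and $\nabla g$ is normal to them. So $g$ and $\lambda$ depend only on $\|\Pi v\|$. Take orthonormal $v_1,v_2$ in this range and $s,t>0$. Apply (9) to the endpoints $sv_1\pm tv_2$ and their midpoint. Comparing components along $v_1$ gives $\lambda(s)=\lambda(\sqrt{s^2+t^2})$. Hence $\lambda$ is constant and $g$ is quadratic. ∎

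## IV. Worst-Case Examples

In this section, we show how far the two bounds of Theorem 3 could be improved.

### A. Single Time-Period

Let $T=1$ and $g(z)=Lz^2/2$. One user consumes either $0$ at cost $0$, or $\delta$ at cost $-L\delta^2/4$. If the user eventually stayed off, the price would tend to zero, and the user would turn on. Hence a loss of $L\delta^2/4$ occurs infinitely often, and the order $L\delta^2$ is optimal.

Now split this user into $N$ identical users of size $d$ who break ties alike, and take $L=1/N$. The loss is then at least $Nd^2/4$. Small offsets reduce it to $O(1/N)$ by Corollary 4.

### B. Peak Pricing of Multiple Time-Periods

For peak pricing, the average loss is $O(\delta)$ by Proposition 1. One might expect the same for every late iterate, but the logarithms in Theorem 3 cannot be removed.

**Theorem 6.** *Let $r\ge1$ be an integer, $T=4r+6$ and $g(z)=\max_tz_t$. There is a constant $K'_T>0$ with the following property. For arbitrarily large $D$, there are two users with $\delta=6\sqrt2$ and a run with $\beta_k=1/k$ such that*
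$$\mathcal L\ge K'_T\,\delta\,(\Lambda/\log\Lambda)^r.$$

The proof is in Appendix B. One user has a continuous but steep demand. The other has a small discrete load, and its tie-breaking repeatedly steers the price through a region where the peak is high.

## V. Conclusion

In this paper, we studied adaptive pricing for users whose demand can jump. For piecewise linear convex costs, and for smooth costs with two-sided curvature bounds, the size of the jumps controls the welfare of every late iterate. Small generic price offsets keep the jumps bounded as the number of users of bounded size grows.

The bounds are asymptotic in the number of iterations, and their constants grow quickly with $T$. They describe how the loss scales and are not numerical guarantees for a day-long horizon. For peak pricing with $T=4r+6$, the best power of the logarithm lies between $(T-6)/4$ and $T-1$, and we do not know its value. For other convex costs, such as a quadratic cost plus a peak charge, we have proved only the average bound when $\delta>0$.

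## Appendix A: Proof of Theorem 3, Second Condition

Let $B(z,z')=g(z)-g(z')-\nabla g(z')^\top(z-z')$, so that $B_k=B(\cdot,z_k)$. On $\mathcal Z$,
$$\tfrac\mu2\|\Pi(z-z')\|^2\le B(z,z')\le\tfrac L2\|\Pi(z-z')\|^2.$$
Also, $\nabla g(z)-\nabla g(z')$ lies in the range of $\Pi$ and has norm at most $L\|\Pi(z-z')\|$. By (4), we may take any $R>L\delta^2/2$.

**Step 1: loss and distance.** Define
$$\underline C=\phi(p^*)-p^{*\top}z^*+g(z^*),\qquad \ell_k=c_k-\underline C,\qquad d_k=\|\Pi(z_k-z^*)\|.$$
The definition of $\phi$ gives $C(x)-\underline C\ge B(z,z^*)$ for every profile. In particular, $\underline C\le C^*$.

By (5), $z^*$ is the mean load of a mixture of best responses to $p^*$. We have $V_t\le F_t(x)$ for each profile in this mixture, and each $g-B_j$ is affine. Averaging over the mixture and using (7) gives
$$C^*-R\le\sigma_{k_0,t}\le\underline C-B_{k_0,t}(z^*)+o(1).$$
Hence $C^*\le\underline C+R$ and $B_{k_0,t}(z^*)\le R+o(1)$.

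Next, $B_j(z_t)\le Ld_t^2+Ld_j^2\le Ld_t^2+2\kappa B_j(z^*)$. Combining these facts with the left inequality in (6), we obtain for all large $t$
$$\tfrac\mu2d_t^2\le B(z_t,z^*)\le\ell_t\le Ld_t^2+3\kappa R.\tag{10}$$
Increase $k_0$ so that (10) holds for every $t\ge k_0$.

**Step 2: separated directions.** Let $A=2^{11}\kappa^3$, $M=\lfloor(1+16\kappa)^T\rfloor$ and $h_j=\underline C+A^jR$. Suppose that $c_n-R>h_{M+1}$ for a large $n$. Then Lemma 2 applies to $h_1,\dots,h_{M+1}$.

For $s=s(h_j)$, we have $A^jR\le\ell_s\le2A^jR$, and (10) gives $\ell_s\le2Ld_s^2$. Define the unit vector $u_s=\Pi(z_s-z^*)/d_s$. For $t=s(h_{j'})$ with $j'>j$, we have $t>s$ and
$$d_t^2\ge\frac{\ell_t}{2L}\ge\frac{A\ell_s}{4L}\ge(16\kappa d_s)^2.$$

Let $\bar e$ be the $\omega$-weighted average of $e_s,\dots,e_{t-1}$, and let $\xi=\bar e-p^*$. Since $B_{s,t}(z_s)\le R$ and $Ld_s^2\ge AR/2$,
$$\|\bar e-e_s\|\le L\sqrt{2R/\mu}\le\mu d_s/2.$$
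It follows that $\xi^\top u_s\ge\mu d_s/2$ and $\|\xi\|\le2Ld_s$.

The function $B_{s,t}(z)-B(z,z^*)$ is affine with gradient $-\xi$. So (8) and (10) give
$$\ell_t-\ell_s\le B(z_t,z^*)-B(z_s,z^*)-\xi^\top(z_t-z_s)\le\ell_t-\xi^\top(z_t-z_s).$$
Thus $d_t\,\xi^\top u_t\le\ell_s+d_s\|\xi\|\le4Ld_s^2$, and $\xi^\top u_t\le\mu d_s/4$. Comparing with $\xi^\top u_s$ yields $\|u_s-u_t\|\ge1/(8\kappa)$.

By a volume comparison, at most $M$ unit vectors can be this far apart, but we have found $M+1$. Therefore $c_n-C^*\le2A^{M+1}R$ for all large $n$. Letting $R\downarrow L\delta^2/2$ completes the proof. ∎

## Appendix B: Proof of Theorem 6

Take a large integer $Q$ and $J=\lceil2r^2\log_2Q\rceil$, so that $2J+1\le Q$.

**Step 1: a counter.** We construct $a^0=0,a^1,\dots,a^n\in\mathbb Z_+^r$ by adding one digit at a time, each new digit being the highest. With no digits, the sequence has one term.

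Given a sequence, pad it with $J$ extra copies of its first term in front and $J$ extra copies of its last term behind. Concatenate $Q$ padded copies. The new digit starts at zero, increases by one at every padding step and every junction, and is constant at the original steps.

After $r$ rounds, $Q^r\le n$ and $n+1\le(Q(2J+1))^r\le2^{J/r}$. The largest digit is $Q(2J+1)-1$. Each step raises one digit by one, fixes the higher digits, and raises no lower digit.

Put $\hat a^0=0$ and $\hat a^i=\max(a^{i-1},a^i)$, coordinatewise. We claim:

(∗) For $l>i$, the highest nonzero entry of $a^l-\hat a^i$ is positive, and the positive entries sum to at least $\min(l-i,J)$.

We use induction on the number of digits. If $i$ begins a padded copy, or if $i$ and $l$ lie in different copies, the new digit alone increases by at least $\min(l-i,J)$. Otherwise $i-1,i,l$ lie in one copy. Let $i'\le l'$ be the original indices corresponding to $i,l$. The new digit increases by $(l-i)-(l'-i')$, which suffices if $i'=l'$. If $i'<l'$, the lower digits of $a^l-\hat a^i$ are at least those of the corresponding difference for $i',l'$, and the induction hypothesis applies.

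For $b=1,\dots,r$, define
$$\vartheta_b=5^{b-r-1},\qquad w^i_b=2^{a^i_b}-1,\qquad v^i_b=\vartheta_b2^{-\hat a^i_b},\qquad \alpha=\frac{\vartheta_1}{5r}.$$
These vectors satisfy
$$v^i\cdot(w^l+\mathbf 1)<\tfrac12\qquad(|l-i|\le1),\tag{11}$$
$$v^i\cdot(w^i-w^{i-1})>\alpha\quad(i\ge1),\qquad v^i\cdot(w^l-w^i)>\alpha(l-i)\quad(l>i).\tag{12}$$

Inequality (11) holds because $a^l\le\hat a^i+\mathbf 1$ and $\sum_b\vartheta_b<1/4$.

For (12), note that $\sum_{b'<b}\vartheta_{b'}<\vartheta_b/4$. In the first product, the digit $b$ just raised contributes $\vartheta_b/2$, so the total exceeds $\vartheta_b/4>\alpha$. For the second, let $\Delta=a^l-\hat a^i$. By (∗), the product is at least
$$\sum_b\vartheta_b(2^{\Delta_b}-1)\ \ge\ \tfrac34\vartheta_1\big(2^{\max_b\Delta_b}-1\big)\ \ge\ \frac{3\vartheta_1}{4r}(l-i).$$
When $l-i>J$, the last step uses $2^{J/r}-1\ge n$.

**Step 2: a reference path.** In the space of pairs $(S,h)\in\mathbb R\times\mathbb R^r$, start at the origin and follow segments $i=0,\dots,n$ with displacements $\rho^{i+1}(1,v^i)$. Here $\rho>0$ is small. Let
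$$\psi_i(S,h)=\gamma_i+\alpha iS-w^i\cdot h,$$
where $\gamma_0=0$ and $\gamma_{i+1}$ is chosen so that $\psi_{i+1}=\psi_i$ at the end of segment $i$. Let $\psi$ be the continuous function along the path that equals $\psi_i$ on segment $i$.

By (12), $\psi_l-\psi$ strictly decreases on every segment before $l$, vanishes on segment $l$, and strictly increases on segment $l+1$. For small $\rho$, the later segments are too short to undo this increase. So $\psi_l>\psi$ off segment $l$.

Consequently, only $\psi_{i-1},\psi_i,\psi_{i+1}$ can be minimal on segment $i$, and only $\psi_n$ is minimal at the end of the path. For small $\rho$, we also have $0<\gamma_l<1$ for $l\ge1$.

**Step 3: the first user.** Use $2r+3$ slots, named $0$, $+$, $-$, $(b,+)$ and $(b,-)$. Consider the zero load together with the loads $Y^{i,\tau}$, for $1\le i\le n$ and $\tau\in\{+,-\}$, given by

| Slot | $0$ | $\tau$ | $-\tau$ | $(b,\tau)$ | $(b,-\tau)$ |
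|---|---|---|---|---|---|
| $Y^{i,\tau}$ | $\gamma_i$ | $\alpha i+1$ | $\alpha i-1$ | $\alpha i-w^i_b$ | $\alpha i$ |

Call slot $j$ *usable* at a vector $\nu$ if every listed load $Y$ that minimizes $\nu\cdot Y$ satisfies $Y_j\ge\max Y-2$. The vectors at which $j$ is usable form an open cone. The slots $\pm$ are always usable. Slot $(b,\tau)$ is usable whenever no $Y^{l,\tau}$ is a minimizer.

Identify $(S,h)$ with the vector $\nu$ that has $\nu_0=1$, $\nu_+=\nu_-$, $\nu_{b,\pm}=h_b$, and sum $S$ outside slot $0$. At such a vector, $\nu\cdot Y^{i,\tau}=\psi_i(S,h)$, and the zero load corresponds to $\psi_0=0$.

Let $\zeta'=\zeta(1-2v^i\cdot\mathbf 1)$, which is positive for $\zeta>0$. We advance along segment $i$ by $2\zeta(1,v^i)$ in five moves:

1. Add $\zeta'/2$ to $\nu_-$.
2. Add $2\zeta v^i_b$ to each $\nu_{b,-}$ in turn.
3. Add $\zeta'$ to $\nu_+$.
4. Add $2\zeta v^i_b$ to each $\nu_{b,+}$ in turn.
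5. Add $\zeta'/2$ to $\nu_-$.

Choose $\zeta$ small, with $\rho^{i+1}/(2\zeta)$ an integer. By Step 2 and compactness, only loads with index $|l-i|\le1$ can be minimizers during these moves. We have
$$\nu\cdot(Y^{l,-}-Y^{l,+})=2(\nu_--\nu_+)-\sum_bw^l_b(\nu_{b,-}-\nu_{b,+}).$$
During move 2, this is at least $\zeta'-2\zeta v^i\cdot w^l$, which is positive by (11). During move 4, it is at most $-\zeta'$.

We thus obtain a finite polygonal path $\Gamma$ that starts at the unit vector $\pi^0$ of slot $0$. Each edge increases one slot, and that slot is usable along the whole edge. At the end of $\Gamma$, the only minimizers are $Y^{n,\pm}$.

The first user chooses $y$ in the convex hull of the listed loads, at cost $\varepsilon\|y\|^2/2$. Its response $y(\pi)$ to a slot price $\pi$ is unique and continuous. By the optimality condition, it is a convex combination of listed loads that minimize $(\pi+\varepsilon y(\pi))\cdot Y$.

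Normalize the points of $\Gamma$ to have sum one, and take $\varepsilon$ small. Near each normalized edge, the slot $j$ of that edge then satisfies
$$y_j(\pi)\ge\max y(\pi)-2.\tag{13}$$
Near the endpoint, $y(\pi)\in[Y^{n,+},Y^{n,-}]$, so $\max y(\pi)\ge\alpha n$.

Since $y_0\ge0$ for every feasible $y$, the zero load is the unique social optimum for this user alone. The set $P$ of probability vectors $\pi$ with $y(\pi)=0$ is defined by the inequalities $\pi\cdot Y\ge0$. It is convex and contains $\pi^0$.

**Step 4: the second user and the run.** Split each slot into two periods, so that $T=4r+6$. The first user consumes $y_j$ in both periods of slot $j$, and its slot price is the sum of the two period prices. The second user has zero cost. It picks a slot, and consumes $+3$ in one of its periods and $-3$ in the other. Thus we may take $\delta=6\sqrt2$, and $C^*\le3$.

With $\beta_k=1/k$ and unique peaks, the price is the empirical distribution of the past peak periods. Suppose that the two periods of each slot have equal prices. The second user is then indifferent, and may pick any slot $j$ satisfying (13). The period that receives $+3$ is the unique peak.

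In the next iteration, the second user's unique response is the reversed schedule. For large $k$, uniform continuity of $y(\cdot)$ shows that the other period of slot $j$ is now the unique peak, and the prices are balanced again. So in two iterations we can add one count to any slot satisfying (13).

Start with the price divided equally between the periods of slot $0$. Use this slot until $k$ is large, which is possible because $y=0$ throughout. Then repeat the following three phases.

1. With $\pi$ close enough to $\pi^0$ and $k$ large enough, follow $\Gamma$, scaling its edges by the current number of counts and rounding. By (13), every move is allowed. At the end, the peak is at least $\alpha n$.
2. Always choose a slot that maximizes $y_j(\pi)$. The slot prices now form a run for the first user alone. By Proposition 1, $y(\pi)\to0$, so $\pi$ approaches $P$. Stop when $\pi$ enters a convex neighborhood of $P$ on which $\|y(\pi)\|\le1$.
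3. Use slot $0$ until $\pi$ is again close enough to $\pi^0$. The price stays in that neighborhood, so (13) holds.

It follows that $\mathcal L\ge\alpha Q^r-3$. The largest entry of the $w^i$ is $2^{Q(2J+1)-1}-1$, and it dominates $\alpha n$. Hence $\Lambda=\Theta(Q\log Q)$ for fixed $r$, and $Q=\Theta(\Lambda/\log\Lambda)$. This proves the theorem. ∎
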